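# Well-Conditioned Regression Ensembles in Infinite and Finite Hypothesis Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rätsch, Demiriz and Bennett proved that the linear program (LP) for ensemble regression on $N$ patterns has an optimal solution with at most $N$ hypotheses, even over an infinite hypothesis space. These hypotheses can be chosen linearly independent, but they may be arbitrarily close to dependent. We give a quantitative version of the theorem. For every $\gamma>0$ there is an ensemble within a factor $1+O(\gamma\log^5N)$ of optimal whose hypotheses are $\gamma$-independent: changing the coefficients by one unit in $\ell_1$-norm changes the fit by at least $\gamma$. The classical elimination argument gives $1+O(\gamma N)$, and no factor below $1+\gamma$ is possible. We assume no incoherence, smoothness or noise model, and for bounded hypotheses the dependence on $N$ can be removed. The proof is a randomized pruning algorithm that solves polynomially many LPs. It also yields a well-conditioned Carathéodory theorem in every normed space.

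**Keywords:** Ensemble Learning, Regression, Sparseness, Conditioning, Semi-Infinite Programming

## 1. Introduction

A regression ensemble predicts with a bias $b$ plus a combination

$$f_\alpha(\mathbf x)=\sum_{j=1}^J\alpha_jh_j(\mathbf x),\qquad \alpha\ge0,$$

of hypotheses from a possibly infinite class $\mathcal H$. Rätsch, Demiriz and Bennett (2002) select the ensemble by minimizing $\|\alpha\|_1$ plus an $\varepsilon$-insensitive loss. Their main result, Corollary 4 of that paper, says that $N$ hypotheses suffice for an optimal solution on $N$ patterns.

Behind this bound is a structural fact: linear dependencies among the hypotheses can be removed at no cost. The fact is only qualitative. A combination of the remaining hypotheses may almost vanish on the data, even when no two of them are close. The fit then says very little about the coefficients.

We ask what it costs to remove all approximate dependencies as well. Write $\|\cdot\|_{\mathcal P}$ for the seminorm that the LP charges for a residual. We want the selected hypotheses to satisfy

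$$\Big\|\sum_ja_jh_j\Big\|_{\mathcal P}\ge\gamma\sum_j|a_j|\qquad\text{for all real }a_j. \tag{1}$$

Two ensembles on such hypotheses obey $\|\alpha-\alpha'\|_1\le\|f_\alpha-f_{\alpha'}\|_{\mathcal P}/\gamma$. Removing one approximate dependency has relative cost $O(\gamma)$, but there may be about $N$ of them. We show that all can be removed at relative cost $O(\gamma\log^5N)$.

Section 2 reviews earlier ways of reducing an ensemble. Section 3 states the result for finite hypothesis sets and derives the infinite case, Theorem 5. Section 4 presents the pruning algorithm and its analysis. Section 5 gives a lower bound. Table I lists the main symbols.

*Table I. Notation*

| Symbol | Meaning |
|---|---|
| $n,N$ | pattern index, sample size |
| $j,J$ | hypothesis index, size of a finite hypothesis set |
| $y$ | vector of targets |
| $C,\nu$ | regularization and tube parameters, $C>0$, $0<\nu\le1$ |
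| $p,\mathcal P$ | dual vector and its domain |
| $\mu,\alpha$ | coefficients before and after pruning |
| $\Psi$ | a seminorm on coefficient vectors |
| $\gamma$ | level of independence |
| $\sigma$ | a vector of signs |
| $a\circ u$ | coordinatewise product |

## 2. Reducing an Ensemble

We first recall the elimination argument and then discuss three later lines of work.

### 2.1. Basic Solutions and Elimination

**Definition 1.** Let $\Psi$ be a seminorm on $\mathbb R^J$. A set $S\subseteq\{1,\dots,J\}$ is *$\gamma$-independent* if $\Psi(a)\ge\gamma\|a\|_1$ for all $a$ supported in $S$.

Condition (1) is the case $\Psi(a)=\|\sum_ja_jh_j\|_{\mathcal P}$. The usual proof of Carathéodory's theorem gives the following.

**Proposition 2 (Elimination).** *For $\mu\in\mathbb R_+^J$ and $\gamma>0$ there is $\alpha\ge0$ with $\gamma$-independent support such that $\|\alpha\|_1\le\|\mu\|_1$ and $\Psi(\alpha-\mu)\le2J\gamma\|\mu\|_1$.*

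*Proof.* Start from $\alpha=\mu$. Suppose that $a$ is supported in $\operatorname{supp}\alpha$ and $\Psi(a)<\gamma\|a\|_1$. Choose its sign so that $\sum_ja_j\le0$, and scale it so that $\alpha+a$ is nonnegative and has a new zero. The negative entries carry at least half of $\|a\|_1$, so $\|a\|_1\le2\|\alpha\|_1$. Replace $\alpha$ by $\alpha+a$. There are at most $J$ steps, each with $\Psi(a)\le2\gamma\|\mu\|_1$. □

If only vectors with $\Psi(a)=0$ are eliminated, the cost is zero. Exact statements of this kind are now known as representer theorems (Fisher & Jerome, 1975; Boyer et al., 2019).

### 2.2. Previous Sparsification Approaches

#### 2.2.1. *Sampling and greedy selection:*

Maurey's method samples hypotheses in proportion to their coefficients (Pisier, 1981). Ivanov and Kadets (2026) study the optimality of such dimension-free bounds in Banach spaces. In Hilbert spaces, Li and Siegel (2024) bound the error of the orthogonal greedy algorithm by entropy numbers. These bounds control the number of terms and do not give (1).

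#### 2.2.2. *Discrepancy:*

Grønlund, Larsen and Mathiasen (2019) reduce a convex combination of bounded hypotheses to $k$ terms with uniform error $O(\sqrt{\log(2+N/k)/k})$, and show that this order is optimal. Reis and Rothvoss (2022) treat general pairs of norms. One can enforce (1) afterwards by Proposition 2. For relative accuracy $\epsilon$ this gives $\gamma$ of order $\epsilon/k$. Up to logarithms, that is the larger of $\epsilon/N$ and $\epsilon^3/(C\nu)^2$. We obtain $\epsilon$, up to logarithms.

#### 2.2.3. *Restricted invertibility:*

The theorems of Elton (1983), Bourgain and Tzafriri (1987), and Mendelson and Vershynin (2002) extract a large well-conditioned subset from a family of vectors. The subset need not approximate a prescribed combination of the family. We know of no earlier result that achieves both goals, for the present loss or for general norms, with a subpolynomial loss in $J$.

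## 3. Well-Conditioned Solutions of the Regression LP

We treat a finite set of hypotheses first. Duality then carries the result to the semi-infinite program.

### 3.1. Finite Hypothesis Sets

We identify each function with its vector of values on the $N$ training inputs. Minimizing over the bias, the tube size and the slack variables in problem (7) of Rätsch et al. (2002) leaves the objective

$$R_y(\alpha)=\|\alpha\|_1+\|y-f_\alpha\|_{\mathcal P}.$$

Here, by LP duality,

$$\|r\|_{\mathcal P}=\min_{b\in\mathbb R,\ \varepsilon\ge0}\Big\{C\nu\varepsilon+\frac CN\sum_n\max(0,|r_n-b|-\varepsilon)\Big\}=\max_{p\in\mathcal P}\langle p,r\rangle,$$

$$\mathcal P=\Big\{p\in\mathbb R^N:\ \sum_np_n=0,\ \ \|p\|_1\le C\nu,\ \ \|p\|_\infty\le C/N\Big\}.$$

This is a seminorm that vanishes on constants. Hence hypotheses satisfying (1) number at most $N-1$.

The next theorem replaces the factor $J$ in the error bound of Proposition 2 by a power of $\log J$. Throughout, $K=5\cdot10^6$. We have not tried to optimize the constants.

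**Theorem 3 (Well-conditioned pruning).** *Let $\Psi$ be any seminorm on $\mathbb R^J$, and put $\Lambda=40+2\ln J$. For every $\mu\in\mathbb R_+^J$ and $\gamma>0$ there is $\alpha\ge0$ whose support is a $\gamma$-independent subset of $\operatorname{supp}\mu$ and which satisfies*

$$\Psi(\alpha-\mu)\le K\gamma\Lambda^5\|\mu\|_1.$$

The proof is in Section 4.

### 3.2. The Dual Problem

Now let $\mathcal H$ be any class whose vectors of values form a nonempty compact subset of $\mathbb R^N$. Let $\Omega$ be the infimum of $R_y$ over all finite ensembles from $\mathcal H$. The next lemma is essentially the finite-solution and duality theorem of Rätsch et al. (2002). We include a proof for completeness.

**Lemma 4 (Finite solution and duality).** *The value $\Omega$ is attained with at most $N-1$ hypotheses. There is $p^*\in\mathcal P$ with $\langle p^*,h\rangle\le1$ for all $h\in\mathcal H$ such that every optimal ensemble $\mu$ satisfies*

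$$\langle p^*,h_j\rangle=1\ \text{ whenever }\mu_j>0,\qquad \langle p^*,y-f_\mu\rangle=\|y-f_\mu\|_{\mathcal P}. \tag{2}$$

*Proof.* The function $\tau+\|y-\tau g\|_{\mathcal P}$ attains its minimum over $\tau\ge0$ and $g$ in the compact set $\operatorname{conv}\mathcal H$. This gives a finite optimal ensemble. Any $N$ hypotheses have a nontrivial combination that is constant. Eliminating such combinations as in Proposition 2 preserves optimality and leaves at most $N-1$ hypotheses.

For each finite subset of $\mathcal H$, LP duality gives $p\in\mathcal P$ with $\langle p,y\rangle\ge\Omega$ and $\langle p,h\rangle\le1$ on that subset. Since $\mathcal P$ is compact, a single $p^*$ works for all of $\mathcal H$. For optimal $\mu$,

$$\Omega\le\langle p^*,y\rangle=\sum_j\mu_j\langle p^*,h_j\rangle+\langle p^*,y-f_\mu\rangle\le R_y(\mu)=\Omega,$$

which forces (2). □

### 3.3. Infinite Hypothesis Sets

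If the empty ensemble is optimal, there is nothing to prune. Otherwise we have our main result.

**Theorem 5 (Well-conditioned solution of the regression ensemble).** *Let $\mu$ be an optimal ensemble of $J\ge1$ hypotheses with positive coefficients. By Lemma 4 one may take $J\le N-1$. Let $\gamma>0$, $\Lambda=40+2\ln J$ and $\Delta=K\gamma\Lambda^5\|\mu\|_1$. There is an ensemble $\alpha$ on a subset of these hypotheses such that:*

*(i) its hypotheses satisfy (1), and so number at most $N-1$;*

*(ii) $\|f_\alpha-f_\mu\|_{\mathcal P}\le\Delta$ and $\big|\|\alpha\|_1-\|\mu\|_1\big|\le\Delta$;*

*(iii) $R_y(\alpha)\le\Omega+2\Delta\le(1+2K\gamma\Lambda^5)\,\Omega$;*

*(iv) it is exactly optimal over all of $\mathcal H$ for some targets $y'$ with $\|y'-y\|_{\mathcal P}\le\Delta$.*

*Proof.* Apply Theorem 3 with $\Psi(a)=\|\sum_ja_jh_j\|_{\mathcal P}$. This gives (i) and the first half of (ii). By (2),

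$$\|\alpha\|_1-\|\mu\|_1=\langle p^*,f_\alpha-f_\mu\rangle.$$

Since $\pm p^*\in\mathcal P$, the second half follows. Statement (iii) follows from (ii) and $\|\mu\|_1\le\Omega$.

For (iv), put $y'=y+f_\alpha-f_\mu$. Then $y'-f_\alpha=y-f_\mu$, so (2) gives $R_{y'}(\alpha)=\langle p^*,y'\rangle$. Every ensemble $\beta$ from $\mathcal H$ satisfies

$$R_{y'}(\beta)\ge\langle p^*,f_\beta\rangle+\langle p^*,y'-f_\beta\rangle=\langle p^*,y'\rangle.\qquad\square$$

The ensemble of Lemma 4 can be taken $\gamma$-independent for all sufficiently small $\gamma$. The original finite-solution theorem thus corresponds to the limit $\gamma\to0$.

### 3.4. Bounded Hypotheses and General Norms

A preliminary round of Maurey sampling removes the sample size from the bound.

**Corollary 6 (Bounded hypotheses).** *Suppose $|h|\le1$ for all $h\in\mathcal H$, and put $k=\lceil2(C\nu/\gamma)^2\ln(2/\nu)\rceil$. There is an ensemble of at most $\min(k,N-1)$ hypotheses that satisfies (1) and*

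$$R_y(\alpha)\le(1+\gamma)\big(1+2K\gamma(40+2\ln k)^5\big)\,\Omega.$$

*Proof.* Let $\mu\ne0$ be optimal and $\tau=\|\mu\|_1$. Draw $k$ hypotheses independently with probabilities $\mu_j/\tau$. Let $r$ be their sum minus its expectation. Hoeffding's lemma gives $\mathbb Ee^{\theta|r_n|}\le2e^{k\theta^2/2}$ for $\theta>0$.

For $p\in\mathcal P$, the vector $|p|/(C\nu)$ is dominated by a probability vector with entries at most $1/(\nu N)$. Applying Jensen's inequality twice gives

$$\mathbb E\|r\|_{\mathcal P}\le\frac{C\nu}{\theta}\,\mathbb E\ln\Big(\frac1{\nu N}\sum_ne^{\theta|r_n|}\Big)\le C\nu\Big(\frac{\ln(2/\nu)}\theta+\frac{k\theta}2\Big).$$

For the best $\theta$, the right side is $C\nu\sqrt{2k\ln(2/\nu)}\le\gamma k$. Thus for some sample, giving each draw the weight $\tau/k$ yields an objective of at most $\Omega+\gamma\tau\le(1+\gamma)\Omega$. Apply Theorem 5 to the class consisting of this sample. □

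Theorem 3 also has a purely geometric form.

**Corollary 7 (Well-conditioned Carathéodory theorem).** *Let $g$ lie in the convex hull of $g_1,\dots,g_J$ in a normed space, and let $\gamma>0$. Then $g$ is within $\Delta=K\gamma(40+2\ln J)^5$ of the convex hull of a subset in which any two disjoint nonempty parts have convex hulls at distance at least $2\gamma$.*

*Proof.* Write $g=\sum_j\mu_jg_j$ as a convex combination. Apply Theorem 3 to

$$\Psi(a)=\Big\|\sum_ja_j(g_j-g)\Big\|+2\Delta\Big|\sum_ja_j\Big|.$$

With $\tau=\|\alpha\|_1$ we obtain $\|\sum_j\alpha_j(g_j-g)\|\le\Delta(1-2|\tau-1|)\le\Delta\tau$ and $\tau\ge1/2$. So $\alpha/\tau$ gives the required approximation. The difference of two convex combinations with disjoint supports has $\sum_ja_j=0$ and $\|a\|_1=2$, which gives the separation. □

## 4. An LP Pruning Algorithm

We now prove Theorem 3. By homogeneity we assume $\|\mu\|_1=1$. In this section $\Lambda$ may be any number with $\Lambda\ge40+2\ln J$. Put

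$$s=1-\frac1\Lambda,\qquad\delta=\frac1{1000\Lambda^2},\qquad G=\max_j\Psi(e_j),$$

where $e_j$ is the $j$th unit vector. Write $\|v\|_s=(\sum_j|v_j|^s)^{1/s}$. The choice of $\Lambda$ gives

$$\|v\|_1\le\|v\|_s\le J^{1/(\Lambda-1)}\|v\|_1\le2\|v\|_1,\qquad J/\delta\le e^\Lambda. \tag{3}$$

### 4.1. Moving and Halving

Along with $\alpha$, the algorithm keeps weights $w\ge0$ and a number $c\ge0$ intended to satisfy

$$\|a\|_1\le c\,\Psi(a)+\sum_jw_j|a_j|\qquad\text{for all $a$ supported in }\operatorname{supp}\alpha. \tag{4}$$

This holds initially with $c=0$ and $w=\mathbf 1$. It becomes a proof of independence once $w$ is small on the support. We measure progress by

$$v=w\circ\alpha,\qquad M=\|v\|_s.$$

Set $\eta=\sqrt M/(600\gamma\Lambda^2)$ and $\Theta(u)=\eta\Psi(\alpha\circ u)$. For $\sigma\in\{\pm1\}^J$ consider the subproblem

$$V(\sigma)=\max_{\|u\|_\infty\le1}\ \big\{\langle v\circ\sigma,u\rangle-\Theta(u)\big\}. \tag{5}$$

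The seminorm $\Theta$ is the support function of a compact convex set $F$ containing $0$. By the minimax theorem, $V(\sigma)=\min_{\phi\in F}\|v\circ\sigma-\phi\|_1$. Fix a minimizer $\phi$ for each $\sigma$, and put $\lambda(\sigma)=v\circ\sigma-\phi$. Then

$$\|\lambda(\sigma)\|_1=V(\sigma)\le M,\qquad\langle v\circ\sigma-\lambda(\sigma),u\rangle\le\Theta(u)\quad\text{for all }u\in\mathbb R^J. \tag{6}$$

For the regression seminorm, (5) and its dual are LPs with $O(N+J)$ variables and constraints.

If $V(\sigma)$ is large, a cheap change of $\alpha$ reduces $M$. If it is typically small, a random half of the weights $w_j$ can be exchanged for a doubling of the other half, with small corrections. This also reduces $M$.

---

**Algorithm 1** The pruning algorithm

**argument:** seminorm $\Psi$, coefficients $\mu\ge0$ with $\|\mu\|_1=1$, level $\gamma$

**returns:** coefficients $\alpha\ge0$

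1. Set $\alpha=\mu$, $w=\mathbf 1$, $c=0$ and $m=\lceil16J\Lambda/\delta\rceil$.
2. **While** $GM>\gamma$, with $v,M,\eta$ computed from the current $\alpha$ and $w$:
   - Draw independent uniform sign vectors $\sigma^1,\dots,\sigma^m$. Solve (5) and its dual for each.
   - Set $z_j=\frac2m\sum_{i=1}^m|\lambda_j(\sigma^i)|+\delta M/J$.
   - **If** some $V(\sigma^i)\ge\delta M$, *move*. Let $u$ be the corresponding maximizer. Replace $\alpha$ by whichever of $\alpha\circ(\mathbf 1\pm u)$ gives the smaller $M$.
   - **Otherwise**, *halve*. Draw a fresh uniform $\sigma$, and negate it if necessary so that $\sum_j\sigma_jv_j^s\ge0$. Set $w_j=((1-\sigma_j)v_j+23\Lambda z_j)/\alpha_j$ on $\operatorname{supp}\alpha$ and $w_j=0$ elsewhere. Add $23\Lambda\eta$ to $c$.
3. Set $\alpha_j=0$ wherever $w_j>1/2$, and **return** $\alpha$.

---

Several ingredients are borrowed. The moves are a fractional form of the colouring steps in discrepancy rounding (Lovász et al., 1986; Grønlund et al., 2019). Random halving of a weighted $\ell_1$-norm, analysed by a comparison principle, comes from Talagrand (1990). The smoothing in the next lemma is inspired by Pisier's (1982) work on $K$-convexity. Our contribution is to couple the two kinds of step through (4) and the single quantity $M$.

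### 4.2. A Lemma on Random Signs

Inequality (6) is linear in $u$, and its correction $\lambda(\sigma)$ depends on $\sigma$. Halving requires an inequality for $|u|$ with a fixed correction. We obtain it from two published results. Expectations and $L_q$-norms refer to uniform $\sigma\in\{\pm1\}^J$.

*Hypercontractivity* (Bonami, 1970). Let $T_\rho g(\sigma)=\mathbb E\,g(\sigma')$, where the $\sigma'_j$ are independent signs with means $\rho\sigma_j$. If $1<q'\le q$ and $0\le\rho\le\sqrt{(q'-1)/(q-1)}$, then $\|T_\rho g\|_{L_q}\le\|g\|_{L_{q'}}$.

*Contraction* (Ledoux & Talagrand, 1991; in this form, Boucheron et al., 2013, Theorem 11.6). Let $U\subset\mathbb R^J$ be bounded and contain $0$, and let $v\ge0$ and $q\ge1$. Then

$$\Big\|\sup_{u\in U}\sum_j\sigma_jv_j|u_j|\Big\|_{L_q}\le\Big\|\sup_{u\in U}\sum_j\sigma_jv_ju_j\Big\|_{L_q}.$$

**Lemma 8.** *Let $\lambda$ satisfy (6). Let $z$ be a fixed positive vector with $\mathbb E|\lambda_j|\le z_j$ and $\max_\sigma|\lambda_j(\sigma)|\le e^\Lambda z_j$ for every $j$. With probability at least $1-e^{-\Lambda}$,*

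$$\sum_j\sigma_jv_j|u_j|\le23\Lambda\Big(\Theta(u)+\sum_jz_j|u_j|\Big)\qquad\text{for all }u\in\mathbb R^J. \tag{7}$$

*Proof.* Take $q=1+\Lambda$, $q'=1+1/\Lambda$ and $\rho=1/\Lambda$. The assumptions give

$$\mathbb E|\lambda_j|^{q'}\le(e^\Lambda z_j)^{1/\Lambda}z_j=e\,z_j^{q'}.$$

By hypercontractivity, $\|T_\rho\lambda_j\|_{L_q}\le ez_j$. Hence $Y(\sigma)=\max_j|T_\rho\lambda_j(\sigma)|/z_j$ satisfies $\|Y\|_{L_q}\le eJ^{1/q}\le e^2$.

Apply $T_\rho$ to the second relation in (6), with $u$ fixed. For all $\sigma$ and $u$ this yields

$$\frac1\Lambda\langle v\circ\sigma,u\rangle\le\Theta(u)+Y(\sigma)\sum_jz_j|u_j|.$$

Let $U=\{u:\Theta(u)+\sum_jz_j|u_j|\le1\}$. Then $\sup_{u\in U}\langle v\circ\sigma,u\rangle\le\Lambda(1+Y)$. By contraction, the nonnegative variable $Z=\sup_{u\in U}\sum_j\sigma_jv_j|u_j|$ has $\|Z\|_{L_q}\le(1+e^2)\Lambda$.

Since $e(1+e^2)<23$, Markov's inequality gives $\Pr(Z>23\Lambda)\le e^{-q}\le e^{-\Lambda}$. By homogeneity, $Z\le23\Lambda$ implies (7). □

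### 4.3. Analysis of the Algorithm

Primes denote values after a round. We will use that, for $0\le\kappa\le1$,

$$(M')^s\le(1-\kappa)M^s\quad\text{implies}\quad\sqrt{M'}\le(1-\kappa/2)\sqrt M. \tag{8}$$

**Lemma 9 (Moving).** *A move keeps $\alpha\ge0$, does not enlarge its support, and preserves (4). Moreover,*

$$\sqrt{M'}\le\Big(1-\frac{\delta^2}{5\Lambda}\Big)\sqrt M,\qquad\Psi(\alpha'-\alpha)\le3\cdot10^6\,\gamma\Lambda^5\big(\sqrt M-\sqrt{M'}\big).$$

*Proof.* The first sentence follows from $\|u\|_\infty\le1$, since $w$ and $c$ do not change. Put $r=\sum_jv_j|u_j|/M$. The value of (5) at $u$ is at least $\delta M$, so $r\ge\delta$ and $\Theta(u)\le rM$.

All binomial coefficients $\binom s{2i}$ with $i\ge1$ are negative. Therefore

$$\tfrac12\big((1+t)^s+(1-t)^s\big)\le1-\frac{s\,t^2}{2\Lambda}\qquad(|t|\le1).$$

Also $\sum_jv_j/M\le1$, so the Cauchy–Schwarz inequality gives

$$\sum_j(v_j/M)^su_j^2\ge\sum_j(v_j/M)u_j^2\ge r^2.$$

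Thus the better of the two signs has $(M')^s\le(1-sr^2/(2\Lambda))M^s$. By (8) and $s\ge4/5$,

$$\sqrt M-\sqrt{M'}\ge\frac{r^2}{5\Lambda}\sqrt M\ge\frac{r\delta}{5\Lambda}\sqrt M.$$

This proves the first bound. The second follows by combining it with

$$\Psi(\alpha'-\alpha)=\Theta(u)/\eta\le600\gamma\Lambda^2\,r\sqrt M.\qquad\square$$

**Lemma 10 (Halving).** *Every halving satisfies*

$$\sqrt{M'}\le\Big(1-\frac1{8\Lambda}\Big)\sqrt M,\qquad c'-c\le\frac1{3\gamma}\big(\sqrt M-\sqrt{M'}\big).$$

*If (4) holds before a round, then it holds afterwards with conditional probability at least $1-3e^{-\Lambda}$.*

*Proof.* In a halving round every sampled $\lambda(\sigma^i)$ has $\ell_1$-norm below $\delta M$. Hence $\|z\|_1\le3\delta M$, and (3) gives $\|23\Lambda z\|_s\le0.138M/\Lambda$. For $\Lambda\ge40$ we have $(\Lambda/0.138)^{1/\Lambda}<1.2$, so

$$\|23\Lambda z\|_s^s\le\frac{M^s}{4\Lambda}.$$

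By the choice of the sign of $\sigma$,

$$\sum_j\big((1-\sigma_j)v_j\big)^s=2^{s-1}\sum_j(1-\sigma_j)v_j^s\le2^{-1/\Lambda}M^s\le\Big(1-\frac1{2\Lambda}\Big)M^s.$$

Since $t\mapsto t^s$ is subadditive, $(M')^s\le(1-1/(4\Lambda))M^s$. Now (8) gives the first bound. The second follows from

$$c'-c=\frac{23\sqrt M}{600\gamma\Lambda}\le\frac{184}{600\gamma}\big(\sqrt M-\sqrt{M'}\big).$$

For the last claim, condition on the state at the start of the round. If $\mathbb E|\lambda_j|\le\delta M/J$, then $z_j\ge\mathbb E|\lambda_j|$ automatically. Otherwise, apply the multiplicative Chernoff bound to the variables $|\lambda_j(\sigma^i)|/M\in[0,1]$. Their average is below half its mean with probability at most $e^{-m\delta/(8J)}\le e^{-2\Lambda}$. So $z_j\ge\mathbb E|\lambda_j|$ for all $j$, except with probability $Je^{-2\Lambda}\le e^{-\Lambda}$. By (3) and (6), we always have $|\lambda_j|\le M\le e^\Lambda z_j$.

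Given such a $z$, Lemma 8 shows that (7) holds for both the fresh sign vector and its negative, except with probability $2e^{-\Lambda}$. Suppose it does. For $a$ supported in $\operatorname{supp}\alpha$, put $u_j=a_j/\alpha_j$ on that support and $u_j=0$ elsewhere. Then

$$\sum_jw_j|a_j|=\sum_j(1-\sigma_j)v_j|u_j|+\sum_j\sigma_jv_j|u_j|\le\sum_jw'_j|a_j|+23\Lambda\eta\,\Psi(a).$$

So a halving preserves (4) on this event. A move always preserves it. □

**Theorem 11 (Correctness of Algorithm 1).** *The algorithm stops after at most $T=\lceil3\Lambda\delta^{-2}\ln(2+2G/\gamma)\rceil$ rounds. Its output always satisfies $\operatorname{supp}\alpha\subseteq\operatorname{supp}\mu$ and $\Psi(\alpha-\mu)\le K\gamma\Lambda^5$. The support is $\gamma$-independent with probability at least $(1-3e^{-\Lambda})^T>0$.*

*Proof.* Initially $M\le2$, by (3). By Lemmas 9 and 10, each round multiplies $M$ by at most $e^{-2\delta^2/(5\Lambda)}$. This gives the bound on the number of rounds.

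The decreases of $\sqrt M$ add up to at most $\sqrt2$. When the loop ends, the same lemmas therefore give

$$\Psi(\alpha-\mu)\le3\sqrt2\cdot10^6\,\gamma\Lambda^5,\qquad c\le\frac{\sqrt2}{3\gamma}<\frac1{2\gamma}.$$

The coefficients deleted in step 3 sum to at most $2\|v\|_1\le2M$. Deleting them adds at most $2GM\le2\gamma$ to the error, so the total is at most $K\gamma\Lambda^5$.

With probability at least $(1-3e^{-\Lambda})^T$, inequality (4) survives every round. On the final support $w_j\le1/2$. For all $a$ supported there, (4) then gives

$$\|a\|_1\le\frac{\Psi(a)}{2\gamma}+\frac12\|a\|_1,$$

which is $\gamma$-independence. □

*Proof of Theorem 3.* The case $\mu=0$ is trivial. Otherwise normalize $\mu$, take $\Lambda=40+2\ln J$, and choose a successful run. One exists by Theorem 11. □

To make the failure probability at most $\beta$, choose $\Lambda$ so that $3Te^{-\Lambda}\le\beta$. A value $\Lambda=O(\ln(2J/\beta)+\ln\ln(3+G/\gamma))$ suffices. The algorithm then solves $O(J\Lambda^8\ln(2+G/\gamma))$ LPs and makes no further calls to the base learner.

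## 5. A Lower Bound on Toy Data

Four patterns show that a loss linear in $\gamma$ cannot be avoided.

**Proposition 12.** *Let $0<\gamma'<\gamma\le1$. There is a regression problem in which every ensemble satisfying (1) has objective at least $(1+\gamma')\Omega$.*

*Proof.* Take $N=C=4$ and $\nu=1$. Put $g=(1,-1,0,0)$ and $g'=(0,0,1,-1)$, so that $\|ag+a'g'\|_{\mathcal P}=2|a|+2|a'|$. Let

$$y=g,\qquad h_\pm=g\pm\tfrac{\gamma'}2g',\qquad\mathcal H=\{h_+,h_-,-h_+,-h_-\}.$$

The ensemble $(h_++h_-)/2$ and the dual vector $g/2$ show that $\Omega=1$.

Since $\|h_+-h_-\|_{\mathcal P}=2\gamma'<2\gamma$, no two members of $\mathcal H$ satisfy (1). An ensemble satisfying (1) is therefore $ah_+$ or $ah_-$ for some real $a$. Its objective is

$$(1+\gamma')|a|+2|1-a|\ge1+\gamma'.\qquad\square$$

Taking $\gamma'$ small also shows that all exact optima can be arbitrarily ill-conditioned. The approximation in Theorem 5 is therefore necessary.

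## 6. Conclusion

We strengthened the finite-solution theorem for LP regression ensembles by making the independence of the selected hypotheses quantitative. In the worst case, $\gamma$-independence costs a factor between $1+\gamma$ and $1+O(\gamma\log^5N)$ in the objective (Theorem 5 and Proposition 12). The upper bound holds for every compact hypothesis set and all targets. Algorithm 1 finds such an ensemble by pruning a finite optimal one.

The gain over elimination is asymptotic, because our constants are large, and we make no claim about practical performance. We do not know whether the factor $\log^5N$ can be replaced by a constant. It is also open whether column generation can maintain independence while it builds the ensemble.
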